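\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}

\title{Log-Linear Learning for Multi-Step Taxi Dispatch:\\ A Relaxation Time Independent of Fleet and Map Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze a distributed rule for planning the routes of a taxi fleet. Taxis wake at random times, and each redraws its whole route from a soft Bellman policy computed against the routes of the others. This is log-linear learning in a network congestion game. We assume that all taxis move on one acyclic network with a common sink, such as a time-expanded city map with deterministic moves, and that the fleet cost is a sum of convex functions of the node loads. Let $\tau$ be the temperature, let $\Delta$ be the largest sum of marginal-cost slopes along a route, and let $H$ bound the number of decisions on a route. We prove that the relaxation time is at most $\min\{He^{\Delta/\tau},(1+\Delta/\tau)^2e^{3\Delta/\tau}\}$ revisions per taxi. This holds at every temperature, for every fleet size and every map. For a fixed network and temperature and bounded route costs, a fleet of $n$ taxis mixes from any initial plan after $O(\log^2 n)$ revisions per taxi. Its expected cost per taxi is then within $\tau\log q$ of the centralized optimum, up to the mixing error, where $q$ bounds the number of routes of a taxi. The factor $e^{\Delta/\tau}$ is necessary. The common network is necessary too: with two vehicle classes, relaxation can take time exponential in $n$ at a fixed value of $\Delta/\tau$.
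\end{abstract}

\section{Introduction}

A fleet of automated taxis has to look ahead and to coordinate. Looking ahead places vehicles where demand will be several steps from now, and coordination keeps them from all going to the same place. The joint planning problem has a state space that is exponential in the fleet size, so distributed methods often separate the two tasks. The H-TD\textsuperscript{2} algorithm of Rivi\`ere and Chung~\cite{RC} plans with a Markov decision process that ignores the other taxis. It then coordinates one move at a time by binary log-linear learning, which is iterated until it settles. Its error bound concerns the $Q$-values. It does not say how long coordination takes, or how the cost of the fleet compares with that of the best joint plan.

This paper shows that, for convex costs, the two tasks can be merged with guarantees of both kinds. We let the action of a taxi be its entire route. One log-linear revision is then one soft Bellman backup over the cells that the taxi can reach, with the other taxis entering through marginal costs. The stationary law favors plans of low joint cost. The difficulty is the speed of convergence. Many taxis may share each cell, and an improvement may require a long chain of them to exchange parts of their routes. Arguments that rely on weak interaction do not apply.

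We make the following contributions, all for convex node costs on an acyclic network with a common sink.
\begin{itemize}
\item We bound the relaxation time by a function of $\Delta/\tau$ alone (Theorem~\ref{thm:gap}). The numbers of taxis, cells and steps, and the magnitudes of the costs, do not enter. The class includes all symmetric network congestion games with nondecreasing delays on acyclic graphs, and the one-step game of~\cite{RC}.
\item We bound the mixing time from the worst initial plan (Theorem~\ref{thm:mix}). Per taxi, it is at most the bound of Theorem~\ref{thm:gap} times a factor that is nearly linear in the network size and in the ratio of route cost to temperature, and polylogarithmic in the fleet size. This yields a finite-time bound on the cost of the fleet relative to the centralized multi-step optimum (Corollary~\ref{cor:opt}).
\item We show that the factor $e^{\Delta/\tau}$ cannot be avoided, and that Theorem~\ref{thm:gap} fails exponentially for two vehicle classes that share nodes but have different arcs (Propositions~\ref{prop:two} and~\ref{prop:classes}).
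\end{itemize}

Sec.~\ref{sec:related} discusses earlier work. Sec.~\ref{sec:problem} states the dispatch problem, and Sec.~\ref{sec:game} formulates it as a network game. Sec.~\ref{sec:analysis} gives the learning rule and proves the upper bounds. Sec.~\ref{sec:examples} contains examples and the lower bounds.

\section{Related Work}
\label{sec:related}

Multi-step dispatch is commonly solved at a central node by receding horizon control~\cite{Miao}. Log-linear learning~\cite{Blume,MS} is a standard distributed alternative, because its stationary law concentrates on the optimizers of the potential as the temperature falls. In general potential games, the known time bounds at low temperature are exponential in the number of players~\cite{Auletta,Maddux}. Shah and Shin~\cite{SS} and Borowski and Marden~\cite{BM} obtain roughly linear dependence on the number of players for a modified rule. They need no convexity, but they assume a Lipschitz potential and a bounded number of player types, and their constants are exponential in the number of actions. Here the number of types grows with the map, and the number of actions is exponential in the horizon.

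In symmetric network congestion games, the potential can be minimized centrally by a minimum-cost flow~\cite{FPT}, while best responses can need exponentially many steps~\cite{ARV}. Asadpour and Saberi~\cite{AS} study how fast noisy best responses reach efficient states in routing games. The closest result to ours is due to Kleer~\cite{Kleer}. He proves rapid mixing at every temperature on extension-parallel networks, for a chain in which two players may also swap strategies. The swaps remove the exponential dependence on the temperature. His proof uses M-convexity of the potential, which already fails for two pairs of parallel arcs in series. Qiao and Sun~\cite{QS} study Gibbs laws of route flows in traffic assignment and samplers for them. We treat the unmodified rule on arbitrary acyclic networks with a common sink. We know of no earlier polynomial mixing bound for this class at every fixed value of $\Delta/\tau$.

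Several recent papers prove spectral gaps without degree bounds for related models. They cover log-concave Holant measures with bounded capacities~\cite{CCZ}, one-step assignments in which a player revises faster on a crowded resource~\cite{CGVY}, and Hadamard products of measures on the Boolean cube~\cite{CL}. The last paper also gives a centralized sampler for matroid congestion games. The chains in these papers change one element at a time, whereas our players change whole paths.

Our proof of Theorem~\ref{thm:gap} is an induction on quadratic forms with one positive eigenvalue. This idea comes from the theory of Lorentzian polynomials~\cite{BH,ALOV} and from related work on Alexandrov--Fenchel inequalities~\cite{SvH,CP}. Proving a variance inequality by induction on the variables goes back to Brascamp and Lieb~\cite{BL}. Our form acts jointly on a test function and on fictitious taxis inserted in mid-route, and it absorbs the Dirichlet form one decision at a time. The proof of Theorem~\ref{thm:mix} combines maximum-entropy estimates for integer flows, in the spirit of~\cite{Barvinok}, with hypercontractivity~\cite{DSC}, updates of random blocks~\cite{CLV}, and the spectral profile method~\cite{GMT}.

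\section{Problem Description}
\label{sec:problem}

\textit{Notation}: Logarithms are natural. The fleet has $n$ taxis, indexed by $i$. For a plan $a=(a_1,\dots,a_n)$ and a set $I$ of taxis, $a_I$ denotes the routes of those taxis and $a_{-I}$ the other routes. A path is identified with the indicator vector of its nodes. Juxtaposition of paths, as in $\rho P$, means concatenation.

\textit{Problem Statement}: The map is a finite set $\mathcal S$ of cells. In each step a taxi stays where it is or moves deterministically to one of at most four neighboring cells. Starting from given positions, each taxi must choose a route of $H$ steps. If $z_{s,h}$ taxis are in cell $s$ at step $h$, the fleet pays
\begin{equation}
\label{eq:dispatch}
\sum_{h=1}^{H}\gamma^{h-1}\sum_{s\in\mathcal S}\psi_{s,h}(z_{s,h}),
\end{equation}
where $\gamma\in(0,1]$ is a discount factor and each $\psi_{s,h}$ is convex. Convexity says that an additional taxi in a cell has diminishing returns. Examples are unserved demand $\max\{w_{s,h}-z_{s,h},0\}$ and squared deviation from a target. We take the costs as given and do not address their estimation. The goal is to approach the minimum of~\eqref{eq:dispatch} over all joint plans, with no central planner.

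\section{Network Congestion Game}
\label{sec:game}

We work with a more general model, which has four components.
\begin{itemize}
\item The \emph{network} is a directed acyclic graph $(V,E)$ with $m=|E|$ arcs and a sink $o$ that every node can reach. We write $\out(u)$ for the successors of $u$, and $\cR_v$ for the set of paths from $v$ to $o$.
\item Taxi $i$ has a source $v_i\ne o$ and chooses a \emph{route} $a_i\in\cR_{v_i}$. Nodes that lie on no route are deleted. The \emph{load} of a plan is $z(a)=\sum_i a_i$.
\item Each node has a nondecreasing \emph{marginal cost} $c_v(1)\le\dots\le c_v(n)$, of either sign, with $c_o=0$. We set $c_v(k)=c_v(n)$ for $k>n$. Taxi $i$ pays $\sum_{v\in a_i}c_v(z_v(a))$.
\item The \emph{fleet cost} is $\Phi(a)=\sum_v\varphi_v(z_v(a))$, where $\varphi_v(k)=\sum_{j\le k}c_v(j)$. It is the potential of the game~\cite{Rosenthal}.
\end{itemize}
Parallel arcs and costs on arcs are modeled by placing a node on the arc.

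Let $\delta_v=\max_k\{c_v(k+1)-c_v(k)\}$ be the largest slope of $c_v$. With maxima taken over all routes $P$, define
\[
\Delta=\max_P\sum_{v\in P}\delta_v,\qquad L=\max_P\sum_{v\in P}\max_k|c_v(k)|.
\]
Let $q=\max_i|\cR_{v_i}|$, and let $H\ge1$ bound the number of nodes on a route that have two or more successors.

For the problem of Sec.~\ref{sec:problem}, the nodes are the pairs $(s,h)$ with $0\le h\le H$. Arcs are the permitted moves, and the last layer is joined to $o$. Taking $c_{s,h}(k)=\gamma^{h-1}(\psi_{s,h}(k)-\psi_{s,h}(k-1))$ for $h\ge1$, and zero cost for $h=0$, makes $\Phi$ equal to~\eqref{eq:dispatch} up to a constant. Here $m\le(5H+1)|\mathcal S|$ and $q\le5^H$. If $\gamma<1$ and the second differences of every $\psi_{s,h}$ are at most $\delta$, then $\Delta\le\delta/(1-\gamma)$ for every horizon.

\section{Algorithm Description and Analysis}
\label{sec:analysis}

\subsection{Route Revision}

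Fix a temperature $\tau>0$, and put $\beta=1/\tau$ and $\kappa=\Delta/\tau$. The Gibbs law is
\[
\mu(a)=\frac{W(z(a))}{Z},\qquad W(z)=\exp\Big(-\beta\sum_v\varphi_v(z_v)\Big),
\]
where $Z$ normalizes. Each taxi has an independent Poisson clock of rate one. When the clock rings, the taxi redraws its route from $\mu(\cdot\mid a_{-i})$. Algorithm~\ref{alg} does this by the usual recursion for logit route choice~\cite{Dial}. It needs only the current loads at the nodes that the taxi can reach. We assume that these loads are exact and that revisions are instantaneous.

\begin{algorithm}
\caption{Revision by taxi $i$}
\label{alg}
read the loads $z=z(a_{-i})$ at the nodes reachable from $v_i$, and set $\mathsf V(o)=0$\;
\For{each reachable $u\ne o$, in reverse topological order}{
$\mathsf V(u)=c_u(z_u+1)-\tau\log\sum_{v\in\out(u)}e^{-\mathsf V(v)/\tau}$\;}
starting at $v_i$, repeatedly draw a successor $v$ with probability proportional to $e^{-\mathsf V(v)/\tau}$\;
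announce the resulting route as $a_i$\;
\end{algorithm}

Time is measured in \emph{rounds}: in one round, each taxi revises once on average. The process is reversible for $\mu$, with Dirichlet form
\[
\cE(f)=\sum_i\E_\mu\Var_i f,
\]
where $\Var_i$ is the variance conditional on $a_{-i}$. The relaxation time $\trel$ is the least constant such that $\Var_\mu f\le\trel\,\cE(f)$ for all $f$. The mixing time $\tmix(\varepsilon)$ is the first time at which the law is within total variation distance $\varepsilon$ of $\mu$ from every initial plan.

\subsection{Relaxation Time}

\begin{theorem}
\label{thm:gap}
For every game of Sec.~\ref{sec:game} and every $\tau>0$,
\[
\trel\le\Gamma:=\min\big\{He^{\kappa},\ (1+\kappa)^2e^{3\kappa}\big\}.
\]
\end{theorem}

\begin{IEEEproof}
We first bound the variance by a sum of local terms, one for each decision of each taxi. We then bound the terms of a single taxi in two ways.

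Call a real quadratic form \emph{hyperbolic} if it has at most one positive eigenvalue. We use the same letter for a form and its bilinear form, and we need three elementary facts.
\begin{enumerate}
\item[(F1)] A form that is nonpositive on a hyperplane is hyperbolic.
\item[(F2)] If $\cQ$ is hyperbolic, $\cQ(y)>0$ and $\cQ(x,y)=0$, then $\cQ(x)\le0$.
\item[(F3)] Hyperbolicity is preserved by composing with a linear map and by subtracting a nonnegative form.
\end{enumerate}

\emph{Step 1: Local terms.}
For a function $F$ of the load vector, define
\[
(\partial_vF)(z)=\sum_{P\in\cR_v}F(z+P),\qquad \partial_u^+=\sum_{v\in\out(u)}\partial_v .
\]
Thus $\partial_v$ inserts a fictitious taxi at $v$ and sums over its paths. These operators commute. Fix a topological order of $V$, in which $o$ is last.

A \emph{partial route} is an initial segment of a route. Let $\rho$ be a partial route of taxi $i$ that ends at $u$, fix $a_{-i}$, and put $z=z(a_{-i})+\rho$. For $v,v'\in\out(u)$, set
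\begin{align*}
N_{vv'}&=\sum_{P\in\cR_v}\sum_{Q\in\cR_{v'}}\big[f(\rho P,a_{-i})-f(\rho Q,a_{-i})\big]\,W(z+P+Q),\\
T_{vv'}&=(\partial_v\partial_{v'}\partial_u^+W)(z).
\end{align*}
The local term is
\[
\Psi(\rho,a_{-i})=\sum_{v<v'}\frac{N_{vv'}^2}{T_{vv'}},
\]
where the sum is over pairs in $\out(u)$. It is a nonnegative quadratic form in $f$ that is unchanged when a constant is added to $f$. It is zero if $u$ has fewer than two successors. In Step 2 we prove
\begin{equation}
\label{eq:local}
Z\Var_\mu f\le\sum_i\sum_{a_{-i}}\sum_\rho\Psi(\rho,a_{-i}).
\end{equation}

\emph{Step 2: Induction through the network.}
Let $U$ be a nonempty final segment of the order. If $U\neq V$, let $u_U$ be the node just before $U$. Let $\sigma=(\sigma_i)$ be a tuple of partial routes. Call $(U,\sigma)$ a \emph{stage} if each $\sigma_i$ ends in $U$ or at $u_U$, and only its last node may lie in $U$. Let $\Omega_\sigma$ be the set of plans that extend $\sigma$.

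For $f:\Omega_\sigma\to\R$ and $d\in\R^U$, write $d\cdot\partial=\sum_{v\in U}d_v\partial_v$ and define
\begin{equation}
\label{eq:form}
\cQ_{U,\sigma}(f,d)=\sum_{a\in\Omega_\sigma}\big[(f(a)+d\cdot\partial)^2W\big](z(a))-\sum_i\sum_{a_{-i}}\sum_\rho\Psi(\rho,a_{-i}).
\end{equation}
Here $a_{-i}$ ranges over the extensions of $\sigma_{-i}$, and $\rho$ ranges over the partial routes that extend $\sigma_i$, including $\sigma_i$ itself. We claim that $\cQ_{U,\sigma}$ is hyperbolic at every stage. The induction is first on $|U|$ and then on the number of $\sigma_i$ that end at $u_U$. There are three cases.

\emph{Case A: $U=\{o\}$ and every $\sigma_i$ ends at $o$.}
There is one plan $a$, the local terms vanish, and $\partial_oW=W$. The form is $(f(a)+d_o)^2W(z(a))$, which has rank one.

\emph{Case B: $U\ne\{o\}$ and every $\sigma_i$ ends in $U$.}
Let $u$ be the first node of $U$ and let $U'=U\setminus\{u\}$. Then $(U',\sigma)$ is a stage. All plans in $\Omega_\sigma$ have the same load $k$ at $u$, and paths that start in $U'$ avoid $u$. Put $r=e^{-\beta c_u(k+1)}$ and $r'=e^{-\beta c_u(k+2)}$, so that $r'\le r$. In~\eqref{eq:form}, a single factor $\partial_u$ therefore acts as $r\partial_u^+$, and $\partial_u^2$ acts as $rr'(\partial_u^+)^2$. For $d=(d_u,d')$ this gives
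\[
\cQ_{U,\sigma}(f,d)=\cQ_{U',\sigma}\big(f,\,d'+rd_u\mathbf 1_{\out(u)}\big)-r(r-r')\,d_u^2\sum_{a\in\Omega_\sigma}\big[(\partial_u^+)^2W\big](z(a)).
\]
The claim follows from (F3).

\emph{Case C: some $\sigma_i$ ends at $u=u_U$.}
For $v\in\out(u)$, append $v$ to $\sigma_i$, and let $\cQ_v$ be the form of the resulting stage, which has the same $U$. We apply $\cQ_v$ to $x=(f,d)$ by restricting $f$. It is hyperbolic by induction, and
\begin{equation}
\label{eq:split}
\cQ_{U,\sigma}(x)=\sum_v\cQ_v(x)-\sum_{a_{-i}}\Psi(\sigma_i,a_{-i}).
\end{equation}
In this case all node indices range over $\out(u)$, and $z=z(a_{-i})+\sigma_i$. Let $e_v$ be the vector with $f=0$ and $d=\mathbf 1_{\{v\}}$, and let $y=\sum_ve_v$. The numbers
\[
t_{vv'v''}=\cQ_v(e_{v'},e_{v''})=\sum_{a_{-i}}(\partial_v\partial_{v'}\partial_{v''}W)(z)
\]
are positive and symmetric in all three indices. Put $t_{vv'}=\sum_{v''}t_{vv'v''}=\sum_{a_{-i}}T_{vv'}$, and put
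\[
X_{vv'}=\cQ_v(x,e_{v'})=\sum_{a_{-i}}\Big[\sum_{P\in\cR_v}\sum_{Q\in\cR_{v'}}f(\sigma_iP,a_{-i})W(z+P+Q)+\big(\partial_v\partial_{v'}(d\cdot\partial)W\big)(z)\Big].
\]
The term containing $d$ is symmetric in $v$ and $v'$. Hence
\begin{equation}
\label{eq:antisym}
X_{vv'}-X_{v'v}=\sum_{a_{-i}}N_{vv'}.
\end{equation}

Suppose that $x$ lies in the hyperplane $\sum_{v,v'}X_{vv'}=0$. Since the weights $t_{vv'}$ are positive, the Laplacian system
\[
\sum_{v'}t_{vv'}(\alpha_v-\alpha_{v'})=\sum_{v'}X_{vv'}\qquad(v\in\out(u))
\]
has a solution $\alpha$. Set $g_v=\sum_{v'}(\alpha_v-\alpha_{v'})e_{v'}$. Then $\cQ_v(x-g_v,y)=0$ and $\cQ_v(y)>0$. By (F2), $\cQ_v(x-g_v)\le0$, that is,
\[
\cQ_v(x)\le2\cQ_v(x,g_v)-\cQ_v(g_v).
\]
The symmetry of $t_{vv'v''}$ gives
\[
\sum_v\cQ_v(g_v)=\sum_{v,v',v''}t_{vv'v''}(\alpha_v-\alpha_{v'})(\alpha_v-\alpha_{v''})=\sum_{v<v'}t_{vv'}(\alpha_v-\alpha_{v'})^2.
\]
Summing over $v$ and completing squares, we obtain
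\begin{align*}
\sum_v\cQ_v(x)&\le\sum_{v<v'}\Big[2(\alpha_v-\alpha_{v'})(X_{vv'}-X_{v'v})-t_{vv'}(\alpha_v-\alpha_{v'})^2\Big]\\
&\le\sum_{v<v'}\frac{(X_{vv'}-X_{v'v})^2}{t_{vv'}}\le\sum_{a_{-i}}\Psi(\sigma_i,a_{-i}).
\end{align*}
The last inequality is~\eqref{eq:antisym} and Cauchy--Schwarz. By~\eqref{eq:split}, the form $\cQ_{U,\sigma}$ is nonpositive on the hyperplane. By (F1) it is hyperbolic, which completes the induction.

Now take $U=V$ and $\sigma_i=(v_i)$. The form has value $Z>0$ at $(1,0)$. If $\E_\mu f=0$, then $(f,0)$ is orthogonal to $(1,0)$ under the form. So (F2) gives $\cQ_{V,\sigma}(f,0)\le0$, which is~\eqref{eq:local}.

\emph{Step 3: The bound $He^\kappa$.}
Fix $i$ and $a_{-i}$. From now on $z=z(a_{-i})$, and $f$ is a function of the route of taxi $i$. Let $\pi=\mu(\cdot\mid a_{-i})$ and $Z_i=\sum_{a_i}W(z+a_i)$. By~\eqref{eq:local}, it suffices to prove
\begin{equation}
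\label{eq:goal}
\sum_\rho\Psi(\rho,a_{-i})\le\Gamma\,Z_i\Var_\pi f.
\end{equation}
The law $\pi$ is that of a Markov chain on the network. For a partial route $\rho$ ending at $u$, let $\pi(\rho)$ be the probability that the route begins with $\rho$, and let $\pi_v=\pi(\rho v)/\pi(\rho)$. Let $\E_{vv'}$ denote expectation over independent routes $P\sim\pi(\cdot\mid\rho v)$ and $Q\sim\pi(\cdot\mid\rho v')$. Define
\begin{align*}
\theta_w&=1-e^{-\beta[c_w(z_w+2)-c_w(z_w+1)]},\qquad
K_u(P,Q)=\prod_{w\in P\cap Q,\ w>u}(1-\theta_w),\\
J_u(P,Q)&=\E_{R\sim\pi(\cdot\mid\rho)}\prod_{w\in R,\ w>u}e^{-\beta[c_w(z_w+P_w+Q_w+1)-c_w(z_w+1)]}.
\end{align*}
Let $P'$ and $Q'$ be the parts of $P$ and $Q$ after $u$, and let $G=Z_i\pi(\rho)/W(z+\rho)$. The product form of $W$ gives
\begin{align*}
W(z+\rho+P'+Q')&=W(z+\rho)\,G^2\,\pi(P\mid\rho)\,\pi(Q\mid\rho)\,K_u(P,Q),\\
(\partial_u^+W)(z+\rho+P'+Q')&=W(z+\rho+P'+Q')\,G\,J_u(P,Q).
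\end{align*}
Therefore
\begin{equation}
\label{eq:prob}
\Psi(\rho,a_{-i})=Z_i\,\pi(\rho)\sum_{v<v'}\pi_v\pi_{v'}\,\frac{\big(\E_{vv'}[(f(P)-f(Q))K_u]\big)^2}{\E_{vv'}[K_uJ_u]}.
\end{equation}

In the product defining $J_u$, the factor at $w$ is at least $e^{-\beta\delta_w}(1-\theta_w)$ if $w\in P\cap Q$, and at least $e^{-\beta\delta_w}$ otherwise. Also $1-\theta_w\ge e^{-\beta\delta_w}$. Thus
\begin{equation}
\label{eq:JK}
J_u\ge e^{-\kappa}K_u,\qquad K_u\ge e^{-\kappa},\qquad \sum_{w\in P}\theta_w\le\kappa\ \text{ for every route }P.
\end{equation}
By the first of these bounds and Cauchy--Schwarz, the fraction in~\eqref{eq:prob} is at most $e^\kappa\E_{vv'}(f(P)-f(Q))^2$. It follows that
\[
\Psi(\rho,a_{-i})\le e^\kappa Z_i\,\pi(\rho)\Var_\pi(f\mid\rho).
\]
Only partial routes ending at a node with two or more successors contribute. For each $h\le H$, those that end at their $h$th such node define disjoint events. Their values of $\pi(\rho)\Var_\pi(f\mid\rho)$ therefore sum to at most $\Var_\pi f$. This proves~\eqref{eq:goal} with the constant $He^\kappa$.

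\emph{Step 4: The bound without $H$.}
Assume $\E_\pi f=0$. For an array $\xi=(\xi_{\rho vv'})$, define the seminorm
\[
\|\xi\|_\pi^2=\sum_\rho\pi(\rho)\sum_{v<v'}\pi_v\pi_{v'}\,\xi_{\rho vv'}^2 .
\]
For any law $\nu$ on routes and any function $g$, repeated use of the law of total variance gives
\begin{equation}
\label{eq:mart}
\big\|\E_\nu[g\mid\rho v]-\E_\nu[g\mid\rho v']\big\|_\nu^2=\Var_\nu g.
\end{equation}
By~\eqref{eq:JK}, the denominators in~\eqref{eq:prob} are at least $e^{-3\kappa}$. So it remains to show that the array $\xi_{\rho vv'}=\E_{vv'}[(f(P)-f(Q))K_u]$ satisfies $\|\xi\|_\pi^2\le(1+\kappa)^2\Var_\pi f$.

Telescoping the product gives $K_u=1-\sum_{w>u}\theta_w\mathbf 1[w\in P\cap Q]\,K_w$. Let $\pi^w$ be $\pi$ conditioned on visiting $w$. For $P\ni w$, put
\[
g_w(P)=f(P)\,\E_{Q\sim\pi^w}K_w(P,Q),
\]
so that $|g_w|\le|f|$. For a given $\rho$, write $k^w_v=\pi(w\in P\mid\rho v)$ and $\bar g^w_v=\E_{\pi^w}[g_w\mid\rho v]$. By the Markov property, the part of $Q$ after $w$ does not depend on how $Q$ reached $w$. Hence
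\[
\xi_{\rho vv'}=\big(\E_\pi[f\mid\rho v]-\E_\pi[f\mid\rho v']\big)-\zeta_{\rho vv'},\qquad
\zeta_{\rho vv'}=\sum_{w>u}\theta_wk^w_vk^w_{v'}\,(\bar g^w_v-\bar g^w_{v'}),
\]
where terms with $k^w_vk^w_{v'}=0$ are omitted. By~\eqref{eq:mart}, the first array has squared seminorm $\Var_\pi f$.

For the second array, \eqref{eq:JK} gives $\sum_{w>u}\theta_wk^w_vk^w_{v'}\le\kappa$. So Cauchy--Schwarz yields
\[
\zeta_{\rho vv'}^2\le\kappa\sum_{w>u}\theta_wk^w_vk^w_{v'}(\bar g^w_v-\bar g^w_{v'})^2 .
\]
By Bayes' rule,
\[
\pi(\rho)\,\pi_v\pi_{v'}\,k^w_vk^w_{v'}=\pi(w\in P)\,\pi(w\in P\mid\rho)\,\pi^w(\rho)\,\pi^w_v\pi^w_{v'}.
\]
We bound $\pi(w\in P\mid\rho)$ by one and apply~\eqref{eq:mart} to $\pi^w$. This gives
\[
\|\zeta\|_\pi^2\le\kappa\sum_w\theta_w\,\pi(w\in P)\Var_{\pi^w}g_w\le\kappa\,\E_\pi\Big[f(P)^2\sum_{w\in P}\theta_w\Big]\le\kappa^2\Var_\pi f.
\]
The triangle inequality completes the proof of~\eqref{eq:goal}.
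\end{IEEEproof}

\begin{remark}
The common network is used in Case C. Once a taxi stands at $v$, its possible continuations are exactly those of a fictitious taxi inserted at $v$. This makes $t_{vv'v''}$ symmetric and cancels $d$ in~\eqref{eq:antisym}.
\end{remark}

\begin{remark}
\label{rem:cond}
Fixing the routes outside a set $I$ gives another game of Sec.~\ref{sec:game}. Its costs are shifted by the fixed loads, and its parameters $H$ and $\Delta$ are no larger. Hence $\E_\mu\Var(f\mid a_{-I})\le\Gamma\sum_{i\in I}\E_\mu\Var_if$.
\end{remark}

\subsection{Mixing from an Arbitrary Plan}

A relaxation bound alone gives a mixing time of order $n$ rounds. We now show that a polylogarithmic number suffices when the network is fixed and costs are bounded. Put
\[
B=2+2L/\tau+\log q.
\]

\begin{theorem}
\label{thm:mix}
For every game of Sec.~\ref{sec:game}, every $\tau>0$ and every $\varepsilon\in(0,1)$,
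\[
\tmix(\varepsilon)\le\Gamma\Big[B\min\big\{n,\ 8m\log^2(5Bnm)\big\}+\log\frac1\varepsilon\Big].
\]
\end{theorem}

\begin{IEEEproof}
We compare every conditional law of $\mu$ with a product law drawn from a small list. This shows that the process leaves rare sets quickly, and we then integrate the resulting decay. Put $M=2m\log(5Bnm)$.

\emph{Step 1: Comparison with independent routes.}
Consider price vectors $\lambda$ in the box $\prod_v[c_v(1),c_v(n)]$. Let $\pi^\lambda$ be the product law under which taxi $i$ takes route $P$ with probability $e^{-\beta\lambda\cdot P}/Z_i^\lambda$. Define
\[
\varphi_v^*(\lambda_v)=\max_{0\le k\le n}\{\lambda_vk-\varphi_v(k)\},\qquad
D_\lambda(a)=\sum_v\big[\varphi_v(z_v(a))-\lambda_vz_v(a)+\varphi_v^*(\lambda_v)\big]\ge0.
\]
Fix a set $I$ of taxis and the routes $a_{-I}$, and let $b$ be the load of those routes. For every $\lambda$,
\begin{equation}
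\label{eq:tilt}
\mu(a_I\mid a_{-I})=\frac{\pi^\lambda(a_I)\,e^{-\beta D_\lambda(a)}}{Y(\lambda)},\qquad Y(\lambda)=\E_{a_I\sim\pi^\lambda}e^{-\beta D_\lambda(a)}\le1.
\end{equation}
Taking $I$ to be the whole fleet shows that
\begin{equation}
\label{eq:lower}
\pi^\lambda(a)\,e^{-\beta D_\lambda(a)}\le\mu(a)\qquad\text{for all }\lambda\text{ and }a.
\end{equation}

We next find a $\lambda$ for which $Y(\lambda)$ is not too small. We have $\sum_{a_I}W(z(a))=Y(\lambda)e^{F(\lambda)}$, where
\[
F(\lambda)=\sum_{i\in I}\log Z_i^\lambda-\beta\lambda\cdot b+\beta\sum_v\varphi_v^*(\lambda_v).
\]
Let $x_v$ and $x_{uv}$ be the expected node and arc counts of the taxis in $I$ under $\pi^\lambda$. Let $[k_v^-,k_v^+]$ be the interval spanned by the maximizers in $\varphi_v^*(\lambda_v)$. The left and right derivatives of $F$ in $\lambda_v$ are $\beta(k_v^\mp-b_v-x_v)$. In particular, $F$ is $\beta n$-Lipschitz in each coordinate.

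Let $\lambda$ minimize $F$ over the box. Then $b_v+x_v\in[k_v^-,k_v^+]$ for all $v$. This also holds on the boundary of the box, because $k_v^-=0$ when $\lambda_v=c_v(1)$ and $k_v^+=n$ when $\lambda_v=c_v(n)$. Consequently $D_\lambda(a)=0$ whenever the load of $I$ at each node $v$ is $\lfloor x_v\rfloor$ or $\lceil x_v\rceil$.

The flows from the sources of $I$ whose arc and node counts lie between the floors and ceilings of those of $x$ form an integral polytope. This is the usual integrality of network flows, applied after splitting each node into an arc. So $x=\E y$ for a random integer flow $y$ in this polytope.

Under $\pi^\lambda$, the taxis at a node $u$ choose successors independently with probabilities $x_{uv}/x_u$. For $N$ independent draws from a law $p$ on $j$ symbols, each feasible empirical law $\hat p$ has probability at least $(N+1)^{-j}\exp(-N\sum\hat p\log(\hat p/p))$~\cite[Ch.~11]{CT}. Applying this node by node, the arc counts equal $y$ with probability at least $(n+1)^{-m}e^{-S(y)}$, where
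\[
S(y)=\sum_{uv\in E}y_{uv}\log\frac{y_{uv}}{x_{uv}}-\sum_{u\ne o}y_u\log\frac{y_u}{x_u}.
\]
Terms with zero mean count are omitted. The second sum has nonnegative expectation by Jensen's inequality. Each term of the first has expectation at most $\Var(y_{uv})/x_{uv}\le1$. So some $y$ has $S(y)\le m$, and
\[
Y(\lambda)\ge(e(n+1))^{-m}.
\]

Let $\cG$ be the grid of spacing $1/(\beta nm)$ in the box, anchored at its lower corner. There are at most $m$ nodes other than $o$, and each side of the box has length at most $2L$. Hence $|\cG|\le(Bnm)^m$. Rounding $\lambda$ to $\cG$ changes $F$ by at most one. Moreover, $e\,(e(n+1))^m(Bnm)^m\le e^{M-1}$, because $B\ge2$. We conclude that for each $I$ and $a_{-I}$ there is a $\lambda\in\cG$ such that, for all $a_I$,
\begin{equation}
\label{eq:upper}
\mu(a_I\mid a_{-I})\le\frac{e^{M-1}}{|\cG|}\,\pi^\lambda(a_I)\,e^{-\beta D_\lambda(a)}.
\end{equation}

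\emph{Step 2: Escape from rare sets.}
Let $\Lambda=2BM$. We show that if $f\ge0$ vanishes outside a nonempty set $A$ with $\log(1/\mu(A))\ge\Lambda$, then
\begin{equation}
\label{eq:FK}
\cE(f)\ge\frac{\log(1/\mu(A))}{2\Gamma\Lambda}\,\E_\mu f^2.
\end{equation}
Put $t=\Lambda/\log(1/\mu(A))\le1$. Let $I$ contain each taxi independently with probability $1-e^{-t}$. Let $\Pi_I$ and $\Pi_I^\lambda$ denote conditional expectation given $a_{-I}$, under $\mu$ and $\pi^\lambda$ respectively. Then
\[
\langle f,\Pi_If\rangle_\mu=\sum_{a,a':\,a_{-I}=a'_{-I}}f(a)\sqrt{\mu(a)}\,\sqrt{\mu(a_I\mid a_{-I})\,\mu(a'_I\mid a_{-I})}\;f(a')\sqrt{\mu(a')}.
\]
Apply~\eqref{eq:upper} to both conditional probabilities, and bound the term of the chosen $\lambda$ by the sum over $\cG$. With $f_\lambda=f\sqrt{\mu/\pi^\lambda}$ and $h_\lambda=\mathbf 1_Ae^{-\beta D_\lambda/2}$, this gives
\begin{equation}
\label{eq:dominate}
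\E_I\langle f,\Pi_If\rangle_\mu\le\frac{e^{M-1}}{|\cG|}\sum_{\lambda\in\cG}\langle h_\lambda f_\lambda,\ \mathcal T_t^\lambda(h_\lambda f_\lambda)\rangle_{\pi^\lambda}.
\end{equation}
Here $\mathcal T_t^\lambda=\E_I\Pi_I^\lambda$ is the semigroup that resamples each coordinate of $\pi^\lambda$ at rate one.

We use the following facts from~\cite[Lemma~3.2, Theorems~3.5 and~A.1]{DSC}. Resampling from a law whose smallest mass is $p\le1/2$ has log-Sobolev constant $(1-2p)/\log(1/p-1)$, read as $1/2$ at $p=1/2$. This is at least $1/(2+\log(1/p))$. When each coordinate runs at rate one, the constant of a product is the least constant of its factors. A reversible semigroup with constant at least $\alpha$ is a contraction from $L^{1+e^{-4\alpha s}}$ to $L^2$ at time $s$.

Every route has probability at least $e^{-2\beta L}/q$ under $\pi^\lambda$, so we may take $\alpha=1/B$. Put $p=1+e^{-2t/B}$, and define $r$ by $1/r=1/p-1/2=\frac12\tanh(t/B)$. With norms taken under $\pi^\lambda$, H\"older's inequality gives
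\[
\langle h_\lambda f_\lambda,\mathcal T_t^\lambda(h_\lambda f_\lambda)\rangle_{\pi^\lambda}=\|\mathcal T_{t/2}^\lambda(h_\lambda f_\lambda)\|_2^2\le\|h_\lambda f_\lambda\|_p^2\le\|h_\lambda\|_r^2\;\E_\mu f^2 .
\]
We have $0\le h_\lambda\le1$ and $r\ge2$, and~\eqref{eq:lower} gives $\|h_\lambda\|_2^2\le\mu(A)$. Therefore
\[
\|h_\lambda\|_r^2\le\mu(A)^{\tanh(t/B)}\le\mu(A)^{t/(2B)}=e^{-M}.
\]
So the right side of~\eqref{eq:dominate} is at most $\frac12\E_\mu f^2$. By Remark~\ref{rem:cond},
\[
\tfrac12\E_\mu f^2\le\E_I\E_\mu\Var(f\mid a_{-I})\le\Gamma(1-e^{-t})\,\cE(f)\le\Gamma t\,\cE(f).
\]
This is~\eqref{eq:FK}.

\emph{Step 3: Integration.}
Let $p_t$ be the density with respect to $\mu$ of the law at time $t$, and let $N(t)=\E_\mu p_t^2$. Then $N'=-2\cE(p_t)$. Since $|\Phi|\le nL$, we have $N(0)\le1/\min_a\mu(a)\le e^{nB}$. By Theorem~\ref{thm:gap}, the total variation distance at time $t+s$ is at most $\frac12\sqrt{N(t)}\,e^{-s/\Gamma}$. Taking $t=0$ proves the bound with $n$ in the minimum.

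For the other bound, let $\ell(t)=\log(N(t)/4)$ and suppose that $\ell\ge\Lambda$. The function $f=(p_t-N/4)_+$ is supported on a set of measure at most $4/N$. It satisfies $\E_\mu f^2\ge N/2$ and $\cE(f)\le\cE(p_t)$. So~\eqref{eq:FK} gives
\[
\ell'\le-\frac{\ell}{2\Gamma\Lambda}.
\]
As $\ell(0)\le nB\le n\Lambda$, we have $\ell\le\Lambda$ by time $2\Gamma\Lambda\log n$. A further $\Gamma(\Lambda/2+\log(1/\varepsilon))$ rounds bring the distance down to $\varepsilon$. Finally,
\[
\Lambda\big(2\log n+\tfrac12\big)\le2\Lambda\log(2n)\le8Bm\log^2(5Bnm).
\]
\end{IEEEproof}

\begin{remark}
\label{rem:binary}
In binary log-linear learning~\cite{MS}, a taxi proposes a uniformly random route $Q$. It leaves its current route $P$ with probability $\pi(Q)/(\pi(P)+\pi(Q))$, where $\pi=\mu(\cdot\mid a_{-i})$. This probability is at least $\pi(Q)$, so the Dirichlet form is at least $\cE/q$. Theorems~\ref{thm:gap} and~\ref{thm:mix} therefore hold for the binary rule with $q\Gamma$ in place of $\Gamma$. Since $q$ may be exponential in $H$, Algorithm~\ref{alg} has the better guarantee for long horizons.
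\end{remark}

\subsection{Sub-optimality of the Fleet}

The next result compares the fleet with the best joint plan.

\begin{corollary}
\label{cor:opt}
For every game of Sec.~\ref{sec:game} and every initial plan, the plan $a(t)$ at any time $t\ge\tmix(\varepsilon)$ satisfies
\[
\frac1n\Big(\E\,\Phi(a(t))-\min_a\Phi(a)\Big)\le\tau\log q+2L\varepsilon .
\]
In particular, if $q\ge2$ and $0<\eta\le L$, the choices $\tau=\eta/(2\log q)$ and $\varepsilon=\eta/(4L)$ give sub-optimality at most $\eta$ per taxi within the time bound of Theorem~\ref{thm:mix}.
\end{corollary}

\begin{IEEEproof}
The entropy of $\mu$ equals $\beta\E_\mu\Phi+\log Z$ and is at most $n\log q$. Also $\log Z\ge-\beta\min\Phi$. Hence $\E_\mu\Phi\le\min\Phi+\tau n\log q$. Since $|\Phi|\le nL$, a total variation error of $\varepsilon$ adds at most $2nL\varepsilon$.
\end{IEEEproof}

\begin{remark}
The initial plan is arbitrary. If demand changes abruptly and the new costs then stay fixed, the same bounds describe the recovery of the fleet. No central reset is needed.
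\end{remark}

\section{Examples and Lower Bounds}
\label{sec:examples}

\subsection{Dispatch Examples}

\textit{One-step coordination:} In~\cite{RC}, the taxis minimize $\sum_s(\Omega^*_s-z_s/n)^2$ for a target distribution $\Omega^*$, using the binary rule with five actions. The marginal costs are $c_s(k)=(2k-1)/n^2-2\Omega_s^*/n$, so $H=1$ and $\Delta=2/n^2$. The relaxation time is therefore at most $5e^{2/(\tau n^2)}$ rounds on every map. The experiments in~\cite{RC} use $\tau=10^{-4}$. The bound is then $37$ rounds for $n=100$ and $5.03$ rounds for $n=2000$.

The same relaxation bound holds when each taxi has its own estimate of $\Omega^*$. The terms $-2\Omega_s^*/n$ are then constants private to a taxi. They can be placed on private nodes between a private source and the cells, which changes neither $H$ nor $\Delta$.

\textit{Large fleets:} On the time-expanded map, suppose that $c_v(k)=\chi_v(k/n)$, where each $\chi_v$ is nondecreasing, bounded by $C$ in absolute value, and $C$-Lipschitz. Then $L\le CH$ and $\kappa\le CH/(n\tau)$. Once $n\ge CH/\tau$, we have $\Gamma\le4e^3$. For such fleets, Corollary~\ref{cor:opt} gives sub-optimality $\eta$ per taxi in a number of rounds that is polynomial in $C$, $H$, $1/\eta$ and $\log n$, and nearly linear in $|\mathcal S|$.

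\subsection{Dependence on the Temperature}

The first lower bound uses the two-player example of Kleer~\cite[Example~1.1]{Kleer}, with the congestion spread along a path.

\begin{proposition}
\label{prop:two}
For every $\Delta$ and $\tau$, there is a game with $H=1$ and $\trel\ge(1+e^\kappa)/2$. Thus Theorem~\ref{thm:gap} is sharp within a factor of two for $H=1$, and its exponent is sharp for every fixed $H$. The slopes of the individual nodes may be arbitrarily small.
\end{proposition}

\begin{IEEEproof}
Two taxis share a source and choose between two internally disjoint paths. Each interior node has $c_v(1)=0$ and $c_v(2)=\delta_v$, and the $\delta_v$ sum to $\Delta$ on each path. The source has no cost. Encode the choices by $s_1,s_2\in\{\pm1\}$. Then $\E[s_1\mid s_2]=-\tanh(\kappa/2)\,s_2$, and likewise with the indices exchanged. So $s_1-s_2$ is an eigenfunction with decay rate $1-\tanh(\kappa/2)=2/(1+e^\kappa)$.
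\end{IEEEproof}

\subsection{Two Vehicle Classes}

Suppose now that the fleet has two classes, for example ground and air vehicles. They share the nodes and their costs, but each class is confined to its own arcs. We embed the low-temperature Ising model on an expander in such a game.

\begin{proposition}
\label{prop:classes}
For every fixed $\kappa\ge150$ and infinitely many $n$, there is a two-class game on an acyclic network with a common sink, with nondecreasing costs, two routes per taxi and $\Delta/\tau=\kappa$, such that $\trel\ge e^n/(2n)$.
\end{proposition}

\begin{IEEEproof}
There are infinitely many $3$-regular bipartite graphs whose second largest adjacency eigenvalue is at most $2\sqrt2$~\cite{MSS}. Take one with $n$ vertices. Every bisection of it cuts at least $(3-2\sqrt2)n/4\ge n/25$ edges. Color its edges properly with the colors $1,2,3$.

Each vertex is a taxi with a private source, and the two sides of the graph are the two classes. For each edge $e$ of color $h$, create nodes $(e,+1)$ and $(e,-1)$ in layer $h$. Give them costs $c(1)=0$ and $c(k)=\Delta/3$ for $k\ge2$. A taxi chooses a sign $s$ and visits one node for each of its three edges, in order of color, and then the sink. It visits $(e,s)$ if it belongs to the first class and $(e,-s)$ if it belongs to the second. Each of these nodes lies on exactly one route of each class. So the arcs of its class give each taxi exactly these two routes.

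The fleet cost is $\Delta/3$ times the number of edges whose ends have different signs. Let $A$ be the set of plans with $\sum_is_i=0$. Since $Z\ge1$,
\[
\mu(A)\le2^ne^{-\kappa n/75}\le e^{-n}.
\]
Let $g=\operatorname{sign}(\sum_is_i)$. By symmetry, $\Var_\mu g=1-\mu(A)\ge1/2$. A single revision changes $g$ only when it enters or leaves $A$, and then by one. Hence $\cE(g)\le n\mu(A)$, which proves the bound.
\end{IEEEproof}

\section{Conclusion}

When all taxis use one acyclic network and the node costs are convex, log-linear learning over whole routes performs planning and coordination together. Its relaxation time is bounded in terms of $\Delta/\tau$ alone. On a fixed network, with a fixed temperature and bounded route costs, it mixes from any plan in polylogarithmically many revisions per taxi. The exponential dependence on $\Delta/\tau$ and the restriction to one vehicle class cannot be removed in general. We do not know whether the factor $m$ and the linear dependence on $L/\tau$ in Theorem~\ref{thm:mix} are needed. Stochastic travel times and delayed load information are not covered by our proofs.

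\end{document}
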